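\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Product feature allocation models across taxonomic ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-type feature models, the mixtures of Indian buffet processes and of beta Bernoulli models, describe which taxa are present in which sampling units. Taxa are nested: a genus is present exactly when one of its species is. We classify the Gibbs-type feature models that can be split into a finer Gibbs-type model with a given index $\alpha$, with no assumption on the splitting mechanism. The answer changes at $\alpha=1/2$. Every model with index $\beta$ can be refined to every index $\alpha\geq\max\{\beta,1/2\}$, which gives a feature counterpart of the coagulation--fragmentation duality of Pitman--Yor partitions. Below $1/2$ no refinement exists, apart from two families with negative integer indices and an explicit duality between the indices $\alpha$ and $-\alpha$. The latter merges the infinitely many features of a mixture of Indian buffet processes into the finitely many features of a beta Bernoulli model. We also obtain the joint law of species and genera and the predictive law of unseen species within each genus. The negative results rest on the complex critical points of a ratio of gamma functions.
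\end{abstract}

\section{Introduction}

Feature allocations are the standard Bayesian nonparametric description of data in which each unit displays several attributes. The Indian buffet process (\textsc{ibp}) was obtained by \citet{Gri06} as a limit of beta Bernoulli (\textsc{bb}) models, and \citet{Teh09} gave it a third parameter to allow power-law growth. \citet{Bro13} introduced exchangeable feature probability functions (\textsc{efpf}s), and \citet{Bat18} proved that the \textsc{efpf}s of product form are the mixtures of \textsc{ibp}s and of \textsc{bb}s. \citet{Ghi24} named these \emph{Gibbs-type feature models}. They derived predictive laws, posterior laws and an $\alpha$-diversity, each of which mirrors a property of Gibbs-type partitions \citep{Gne05}. Gibbs-type partitions have a further structural property: they can be nested. For all $0\leq\beta<\alpha<1$, a Pitman--Yor partition with index $\beta$ is obtained by merging the blocks of one with index $\alpha$, and the merging is reversed by independent splitting \citep{Pit99}. \citet{Ho22} extended this duality to Gibbs-type partitions derived from stable subordinators, and \citet{Jam25} to partitions driven by arbitrary composed subordinators.

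In this paper we solve the corresponding problem for feature models. Features are merged by taking unions, and we ask when the allocations before and after merging can both be of Gibbs type. We obtain (i) a necessary and sufficient condition for a given Gibbs-type model to have a refinement with a given index, (ii) a rigidity theorem for indices below $1/2$, (iii) a coagulation--fragmentation duality for indices from $1/2$ upwards, and (iv) an explicit duality between mixtures of \textsc{ibp}s with index $\alpha$ and mixtures of \textsc{bb}s with index $-\alpha$. The threshold has no counterpart in Pitman's duality. For example, no rule for merging the features of a two-parameter \textsc{ibp} produces a Gibbs-type model, unless it almost surely merges nothing.

The question comes from ecology, where the same survey is analyzed at the level of species, genera and families. \citet{Ghi24} point out that fitting one Gibbs-type feature model per rank ignores the nesting, and they leave nested models as an open direction. Our results say when such models can be the margins of a single joint law, and they supply that law. For abundance data, \citet{Rig25} proposed taxonomic Gibbs-type priors. There each individual belongs to one taxon per rank, whereas here the species of a genus overlap across plots. The closest construction to ours is that of \citet{Jam25}, who starts from two subordinators and studies their composition; the link between subordination and coagulation goes back to \citet{Ber00}. We use this device for our positive results. The new difficulties are that both margins are prescribed, so that the connecting subordinator need not exist, and that the negative results must cover all couplings.

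Section~\ref{sec:prelim} introduces the models. Section~\ref{sec:general} contains the classification and the general theory. Sections~\ref{sec:dual} and~\ref{sec:finite} treat the explicit examples, with infinitely and finitely many species respectively, and Section~\ref{sec:eco} draws the consequences for two ecological surveys. A discussion follows. All proofs are in the supplementary material, which is included after the references.

\section{Feature allocation models at two ranks}\label{sec:prelim}

\subsection{Preliminary concepts}

We call the sampling units \emph{plots}, index them by $\N=\{1,2,\ldots\}$, and write $[n]=\{1,\ldots,n\}$. A \emph{feature allocation} is a countable, possibly finite or empty, family $F=(B_j)_{j\in J}$ of non-empty subsets of $\N$ such that each plot lies in finitely many of them. The non-empty sets among the $B_j\cap[n]$, listed in uniformly random order, form the ordered allocation $F_n$. Their number is $K_n$.

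A \emph{taxonomy} consists of a random feature allocation $F$, whose features are called \emph{species}, and a random partition of $J$, whose classes are called \emph{genera}. The genus-level allocation $\bar F$ has one set $\bigcup_{j\in C}B_j$ for each genus $C$. The partition may depend on $F$ in any way. We say that the law of $F$ is a \emph{refinement} of the law of $\bar F$, and that the latter is a \emph{coarsening} of the former. The taxonomy is \emph{proper} if, with positive probability, some genus has at least two species. A bar always marks a genus-level quantity. In any taxonomy
\begin{equation}\label{eq:basic}
\bar K_n\leq K_n,\qquad \{\bar K_n=0\}=\{K_n=0\},\qquad n\geq1,
\end{equation}
and the taxonomy is proper if and only if $\P(\bar K_n<K_n)>0$ for some $n$.

\subsection{Gibbs-type feature models and their hierarchical representation}

Let $(x)_s=\Gamma(x+s)/\Gamma(x)$. A feature allocation is of \emph{Gibbs type}, with \emph{index} $\alpha<1$ and parameter $\theta>-\alpha$, if
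\[
\P\{F_n=(B_1,\ldots,B_k)\}=V_{n,k}\prod_{\ell=1}^k(1-\alpha)_{m_\ell-1}(\theta+\alpha)_{n-m_\ell},\qquad m_\ell=|B_\ell|,
\]
for some weights $V_{n,k}$. Define a measure on $(0,1)$ by
\[
\rho(\D q)=c_{\alpha,\theta}\,q^{-1-\alpha}(1-q)^{\theta+\alpha-1}\D q .
\]
For $\alpha\geq0$ we set $c_{\alpha,\theta}=\Gamma(1+\theta)/\{\Gamma(1-\alpha)\Gamma(\theta+\alpha)\}$, and for $\alpha<0$ we choose $c_{\alpha,\theta}$ so that $\rho$ is the $\mathrm{Beta}(-\alpha,\theta+\alpha)$ law. The following is Theorem~1.1 of \citet{Bat18}, in the hierarchical form of \citet[Section~2.3]{Ghi24}.

\begin{proposition}[Hierarchical representation]\label{prop:bat}
The Gibbs-type models with parameters $(\alpha,\theta)$ are those in which, given frequencies $(q_j)$, each feature $j$ occurs in each plot independently with probability $q_j$, and the frequencies are generated as follows.
\begin{itemize}
\item[(i)] If $\alpha\geq0$, they form a Poisson process with intensity $\gamma\rho$, given a random variable $\gamma\geq0$.
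\item[(ii)] If $\alpha<0$, they are $N$ independent draws from $\rho$, given a random integer $N\geq0$.
\end{itemize}
\end{proposition}

We call $\gamma$ or $N$ the \emph{mixing variable} and its law the \emph{prior}. A constant mixing variable gives the \textsc{ibp} or the \textsc{bb} model. The prior may have an atom at zero, but we exclude the empty model in which it is concentrated there. By \citet[Proposition~2]{Ghi24}, the variables $K_n$, $K_n/\log n$ and $K_n/n^\alpha$ converge in distribution to a positive multiple of the mixing variable when $\alpha<0$, $\alpha=0$ and $\alpha>0$, respectively.

Two functions summarize a model:
\[
\phi(s)=\int_0^1\{1-(1-q)^s\}\rho(\D q),\qquad
\Lambda(u)=\begin{cases}\E(e^{-\gamma u}),&\alpha\geq0,\\ \E\{(1-u)^N\},&\alpha<0.\end{cases}
\]
The first depends only on $(\alpha,\theta)$, the second only on the prior, and $\P(K_n=0)=\Lambda(\phi(n))$. The values $\phi(n)$ are denoted by $g_n(\theta,\alpha)$ and $p_n(\theta,\alpha)$ in \citet{Ghi24}. At the genus level we write $(\beta,\eta)$ in place of $(\alpha,\theta)$, and $\bar\gamma,\bar N,\bar\rho,\bar\phi,\bar\Lambda$ for the remaining objects.

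\section{Structure of Gibbs-type taxonomies}\label{sec:general}

\subsection{Which models can be refined}

Our main result applies to every Gibbs-type model, with no condition on its prior.

\begin{theorem}[Classification]\label{thm:main}
Consider any Gibbs-type feature model with index $\beta$, and let $\alpha<1$. The model has a proper refinement of Gibbs type with index $\alpha$ if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\alpha\geq1/2$ and $\alpha\geq\beta$;
\item[(ii)] $0<\alpha<1/2$ and $\beta=-\alpha$;
\item[(iii)] $\alpha=-1$ and $\beta\in\{-1,-2,\ldots\}$;
\item[(iv)] $\alpha=-2$, $\beta\in\{-3,-4,\ldots\}$, and $\beta\bar N$ is almost surely even.
\end{itemize}
In cases (ii) and (iv), necessarily $2\theta+\alpha=2\eta+\beta$.
\end{theorem}

Growth rates alone would allow every pair $\beta\leq\alpha$. Theorem~\ref{thm:main} shows that they are the only obstruction when the number of species grows at least as fast as $\sqrt n$. For slower growth only exceptional pairs survive, and in all of them the number of genera is finite. The same threshold governs hierarchies with several ranks.

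\begin{corollary}[Number of ranks]\label{cor:ranks}
Consider hierarchies of $L$ Gibbs-type allocations in which each two consecutive ranks form a proper taxonomy and the finest rank has index $\alpha$. If $\alpha\geq1/2$ or $\alpha=-1$, every $L$ is possible. If $0<\alpha<1/2$ or $\alpha=-2$, the largest possible value is $L=2$. For every other $\alpha$, only $L=1$ is possible.
\end{corollary}

\subsection{Rigidity below the square-root growth rate}

By \eqref{eq:basic}, the two ranks of a taxonomy assign the same probability to an empty sample. Below the threshold, these probabilities almost determine the model.

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that two Gibbs-type feature models, with parameters $(\alpha,\theta)$ and $(\beta,\eta)$, satisfy $\alpha,\beta<1/2$ and $\P(K_n=0)=\P(\bar K_n=0)$ for all $n\geq1$. Then one of the following holds:
\begin{itemize}
\item[(a)] the models have the same parameters and the same prior;
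\item[(b)] $\beta=-\alpha\neq0$ and $\eta=\theta+\alpha$;
\item[(c)] $\alpha$ and $\beta$ are both negative integers.
\end{itemize}
\end{theorem}

The hypothesis is the identity $\Lambda\circ\phi=\bar\Lambda\circ\bar\phi$, in which the priors are two free probability distributions. The reason that they cannot compensate for a change of parameters is geometric. For $\alpha>0$, the function $\phi(s)$ behaves like a multiple of $s^\alpha$, which maps the upper half-plane onto a sector of angle $\pi\alpha$. If $\alpha<1/2$, this sector lies in the right half-plane, where every Laplace transform $\Lambda$ is analytic. The identity therefore extends to a region that contains infinitely many critical points of $\phi$. We show that infinitely many of them are also critical points of $\bar\phi$, and that their positions determine $|\alpha|$ and $2\theta+\alpha$.

\subsection{Refinements by subordination}\label{sec:sub}

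Let $\alpha\geq0$. Then $\phi$ is an increasing bijection of $[0,\infty)$, and we define
\[
\psi=\bar\phi\circ\phi^{-1}.
\]
This function is continuous and $\psi(0)=0$. It is a \emph{Bernstein function} if $\psi'$ is completely monotone, or equivalently \citep[Chapter~3]{Sch12} if
\begin{equation}\label{eq:LK}
\psi(u)=\delta u+\int_0^\infty(1-e^{-ut})\pi(\D t)
\end{equation}
for some $\delta\geq0$ and some measure $\pi$ on $(0,\infty)$ with $\int\min\{t,1\}\pi(\D t)<\infty$.

When \eqref{eq:LK} holds, we build a taxonomy in which each genus has its own Indian buffet. If $\beta\geq0$, draw masses $(t_g)$ from a Poisson process with intensity $\bar\gamma\pi$. If $\beta<0$, then $\delta=0$ and $\pi$ is a probability measure, and we draw $\bar N$ independent masses from $\pi$. Given the masses, the species of the genera $g$ follow independent \textsc{ibp}s with parameters $(t_g,\alpha,\theta)$. If $\delta>0$, add an independent \textsc{ibp} with parameters $(\delta\bar\gamma,\alpha,\theta)$, each of whose species forms a genus by itself. We call the result the \emph{subordinated taxonomy}.

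\begin{proposition}[Criterion for given parameters]\label{prop:sub}
Fix $(\alpha,\theta)$ with $\alpha\geq0$, and fix $(\beta,\eta)$. Every Gibbs-type model with parameters $(\beta,\eta)$ has a Gibbs-type refinement with parameters $(\alpha,\theta)$ if and only if $\psi$ is a Bernstein function. In that case the subordinated taxonomy provides the refinement, with $\gamma=\delta\bar\gamma+\sum_gt_g$. It is proper if $\pi\neq0$.
\end{proposition}

For stable partitions the analogue of $\psi$ is the power $u^{\beta/\alpha}$. Here $\psi$ involves the inverse of a ratio of gamma functions, and the criterion has to be verified without a closed form.

\begin{theorem}[Existence]\label{thm:exist}
Let $1/2\leq\alpha<1$, $\beta\leq\alpha$ and $\eta>-\beta$. There is $\theta_0=\theta_0(\alpha,\beta,\eta)$ such that, for every $\theta\geq\theta_0$, the function $\psi$ is a Bernstein function with $\pi\neq0$.
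\end{theorem}

Both boundary cases, $\alpha=1/2$ and $\beta=\alpha$, are included. The value $\theta_0$ does not depend on the prior.

\subsection{Joint law, duality and prediction}

Subordinated taxonomies are as tractable as their margins. Let $\Pi_n$ be the partition of $[K_n]$ that groups the entries of $F_n$ by genus. Put
\[
\kappa_j(u)=(-1)^{j-1}\psi^{(j)}(u),\qquad
\Omega_r(u)=(-1)^r\bar\Lambda^{(r)}(\psi(u)),\qquad
\mu_{n,m}=\frac{(1-\alpha)_{m-1}(\theta+\alpha)_{n-m}}{(\theta+1)_{n-1}}.
\]
Note that $\mu_{n,m}=\int q^m(1-q)^{n-m}\rho(\D q)$, and let $\bar\mu_{n,m}$ be the same integral for $\bar\rho$. The next result is the incidence version of the joint laws computed by \citet{Jam25} for count data.

\begin{theorem}[Joint law and duality]\label{thm:joint}
Consider a subordinated taxonomy and let $u=\phi(n)$. For non-empty sets $B_\ell\subseteq[n]$ of sizes $m_\ell$ and a partition $\{C_1,\ldots,C_r\}$ of $[k]$ with block sizes $k_g$,
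\begin{equation}\label{eq:joint}
\P\big(F_n=(B_1,\ldots,B_k),\ \Pi_n=\{C_1,\ldots,C_r\}\big)
=\frac{\Omega_r(u)}{k!}\prod_{g=1}^r\kappa_{k_g}(u)\prod_{\ell=1}^k\mu_{n,m_\ell}.
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] \emph{Coagulation.} Given $F_n$, the partition $\Pi_n$ has probabilities proportional to $\Omega_r(u)\prod_g\kappa_{k_g}(u)$.
\item[(ii)] \emph{Fragmentation.} Given $\bar F_n$, the observed genera split independently. A genus found in the plots $\bar B$ splits into the randomly ordered list $(B_1,\ldots,B_j)$, with union $\bar B$, with probability
\[
\frac{\kappa_j(u)}{j!\,\bar\mu_{n,|\bar B|}}\prod_{\ell=1}^j\mu_{n,|B_\ell|}.
\]
\item[(iii)] \emph{Prediction.} In $m$ further plots, let $Y_g$ be the number of new species of the $g$th observed genus, and let $Y_0$ be the number of new species of new genera. Given $(F_n,\Pi_n)$, the variables $Y_0,\ldots,Y_r$ are independent. For $z\in[0,1]$ and $u_z=z\phi(n)+(1-z)\phi(n+m)$,
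\[
\E(z^{Y_0}\mid F_n,\Pi_n)=\frac{\Omega_r(u_z)}{\Omega_r(u)},\qquad
\E(z^{Y_g}\mid F_n,\Pi_n)=\frac{\kappa_{k_g}(u_z)}{\kappa_{k_g}(u)}.
\]
\end{itemize}
\end{theorem}

As in Pitman's duality, merging ignores the sets that are merged, and splitting acts independently on each set and does not involve the prior. Part (iii) extends the predictive sufficiency of $K_n$ to nested data: the number of observed species of a genus is all that matters for predicting its unseen species.

\section{A duality between Indian buffet processes and beta Bernoulli models}\label{sec:dual}

Case (ii) of Theorem~\ref{thm:main} comes from an explicit construction, valid for every $\alpha\in(0,1)$. In the variable $-\log(1-q)$, the measure $\rho$ is the L\'evy measure of a Lamperti-stable subordinator. The underlying analytic fact, that the potential measure of such a subordinator with suitable killing is given by a beta integral, is known in fluctuation theory \citep[see][]{Kyp10}.

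\begin{proposition}[Reflection of the index]\label{prop:reflect}
Let $0<\alpha<1$, $\theta>0$ and $(\beta,\eta)=(-\alpha,\theta+\alpha)$. Then \eqref{eq:LK} holds with $\delta=0$ and with $\pi$ the exponential law of rate $\theta/\alpha$. The probability \eqref{eq:joint} equals
\[
\frac1{k!}\,\E\bigg[\bar N(\bar N-1)\cdots(\bar N-r+1)\Big\{\frac{(\theta)_n}{(\theta+\alpha)_n}\Big\}^{\bar N}\bigg]
\prod_{g=1}^rk_g!\prod_{\ell=1}^k\frac{\alpha(1-\alpha)_{m_\ell-1}(\theta+\alpha)_{n-m_\ell}}{(\theta+\alpha)_n}.
\]
For $g\geq1$, the predictive law of $Y_g$ is negative binomial with dispersion parameter $k_g+1$ and mean $(k_g+1)\{(\theta+\alpha+n)_m/(\theta+n)_m-1\}$.
\end{proposition}

In words, the union of all the features of an \textsc{ibp} with this exponential mass is a single feature with a $\mathrm{Beta}(\alpha,\theta)$ frequency. The two classes in Proposition~\ref{prop:bat} can thus describe the same community at two resolutions. Together with Theorem~\ref{thm:rigid}, this identifies all the priors that admit a coarsening.

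\begin{corollary}[Priors that admit a coarsening]\label{cor:priors}
Let $0<\alpha<1/2$. A mixture of \textsc{ibp}s with parameters $(\alpha,\theta)$ has a proper Gibbs-type coarsening if and only if $\theta>0$ and $\gamma$ is distributed as $E_1+\cdots+E_{\bar N}$, where the $E_g$ are independent exponential variables of rate $\theta/\alpha$ and $\bar N$ is an independent random integer. The coarsening is then unique in law: it has parameters $(-\alpha,\theta+\alpha)$ and mixing variable $\bar N$. In particular, the \textsc{ibp} with fixed $\gamma$ has no such coarsening, and the gamma mixture with shape $a$ and rate $b$ has one if and only if $a\in\N$ and $b\leq\theta/\alpha$.
\end{corollary}

\section{Taxonomies with finitely many species}\label{sec:finite}

The remaining cases of Theorem~\ref{thm:main} arise because $\phi$ is a rational function when $\alpha$ is a negative integer. Geometric variables below take values in $\N$.

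\begin{proposition}[Negative integer indices]\label{prop:finite}
Consider a Gibbs-type model with parameters $(-b,\eta)$, where $b\in\N$. It has a proper Gibbs-type refinement with parameters $(\alpha,\theta)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\alpha=-1$ and $\theta>\eta$;
\item[(ii)] $\alpha=-2$, $\theta=\eta+1-b/2$, and $b\geq4$ is even;
\item[(iii)] $\alpha=-2$, $\theta=\eta+1-b/2$, $b\geq3$ is odd, and $\bar N$ is almost surely even.
\end{itemize}
In the first two cases the genera are independent, and the number of species in a genus is a sum of independent geometric variables.
\end{proposition}

Part (i) rests on the classical fact that a geometric sum of exponential variables is exponential. In part (iii) a single genus cannot be refined, by Theorem~\ref{thm:main}, but two genera can be refined jointly. Dependent splitting mechanisms therefore do enlarge the set of possible refinements.

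\section{Consequences for ecological applications}\label{sec:eco}

\citet{Ghi24} fit Gibbs-type models to two surveys, and both estimated indices lie below the threshold. We take their reported estimates as exact for illustration.

For the vascular plants of a Danish forest they select a mixture of \textsc{ibp}s with $(\alpha,\theta)=(0.17,1.7)$. Any proper Gibbs-type coarsening must be a mixture of \textsc{bb}s with $(\beta,\eta)=(-0.17,1.87)$, and it exists only for the priors of Corollary~\ref{cor:priors}. No mixture of \textsc{ibp}s for the genera is compatible with this fit, and no third Gibbs-type rank can be added.

For the trees of Barro Colorado Island they select a mixture of \textsc{bb}s with $(\alpha,\theta)=(-0.29,0.95)$. Whatever the prior on the richness, this model has no proper Gibbs-type coarsening. Separate Gibbs-type analyses of species and genera then cannot be the margins of one Bayesian model.

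\section{Discussion}

We have determined when a Gibbs-type feature model can be refined within its class. From index $1/2$ upwards the class supports a duality like that of Pitman--Yor partitions and hierarchies of any depth. Below $1/2$ it is rigid, up to the reflection $\alpha\mapsto-\alpha$ and two integer families.

For $0\leq\alpha<1/2$, a coherent model remains available if the product form is required at the species level only. The construction of Section~\ref{sec:sub} and the proof of Theorem~\ref{thm:joint} work for any non-zero function of the form \eqref{eq:LK}, with $\bar\rho$ defined through $\bar\phi=\psi\circ\phi$. The genus frequencies then form a mixed Poisson process, so $\bar K_n$ is still sufficient for predicting new genera \citep[Theorem~4]{Ber25}.

Two questions are left open. First, the proof of Theorem~\ref{thm:exist} does not give the smallest admissible $\theta$, and for $\alpha\geq1/2$ we have no analogue of Corollary~\ref{cor:priors}. Second, Theorem~\ref{thm:rigid} concerns exact coherence for all sample sizes. It does not measure how far two incompatible models are from being coherent in a sample of given size.

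\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
\Large Supplementary material for:\\ ``Product feature allocation models across taxonomic ranks''
\end{center}

\section*{Organization of the supplementary material}

Section~\ref{app:aux} collects auxiliary results. Sections~\ref{app:general}, \ref{app:dual} and~\ref{app:finite} prove the statements of Sections~\ref{sec:general}, \ref{sec:dual} and~\ref{sec:finite}. Theorem~\ref{thm:main} is deduced at the end of Section~\ref{app:general} from Theorems~\ref{thm:rigid}--\ref{thm:exist} and Propositions~\ref{prop:sub}--\ref{prop:finite}, none of which uses it. Complex powers and logarithms are principal branches.

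\section{Auxiliary results}\label{app:aux}

\subsection{Ratios of gamma functions}

Let $\Psi=\Gamma'/\Gamma$. For $a<1$ define
\[
H_a(x)=\frac{\Gamma\{x+(1+a)/2\}}{\Gamma\{x+(1-a)/2\}},\qquad
\Phi_a(x)=\frac{H_a(x)}a,\qquad
D_a(x)=\frac{\Psi\{x+(1+a)/2\}-\Psi\{x+(1-a)/2\}}a,
\]
with the conventions $\Phi_0(x)=\Psi(x+1/2)$ and $D_0(x)=\Psi'(x+1/2)$. Then $\Phi_a'=H_aD_a$, and all zeros and poles of $H_a$ are real. Set
\[
\tau=\theta+(\alpha-1)/2,\qquad\bar\tau=\eta+(\beta-1)/2.
\]
For $\Re s\geq0$ we have
\begin{equation}\label{eq:phi}
\phi(s)=c_{\alpha,\theta}\Gamma(1-\alpha)\{\Phi_\alpha(s+\tau)-\Phi_\alpha(\tau)\}.
\end{equation}
For $\alpha<0$ this is a difference of two beta integrals. After division by $c_{\alpha,\theta}$, and with $\theta+\alpha$ held fixed, both sides are analytic in $\alpha$ for $\Re\alpha<1$, which gives the general case. In particular,
\begin{equation}\label{eq:phineg}
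1-\phi(s)=\frac{(\theta+\alpha)_s}{(\theta)_s}=\frac{H_\alpha(s+\tau)}{H_\alpha(\tau)},\qquad\alpha<0.
\end{equation}
Now differentiate \eqref{eq:phi} in $s$, substitute $q=1-e^{-w}$ in the integral, and expand $(1-e^{-w})^{-1-\alpha}$. This gives, first for large real $x$ and then everywhere by analytic continuation,
\begin{equation}\label{eq:series}
\Phi_a'(x)=\frac1{\Gamma(1-a)}\sum_{j\geq0}\frac{(1+a)_j}{j!}\,\frac1{\{x+(1+a)/2+j\}^2},\qquad-1<a<1.
\end{equation}
The coefficients $(1+a)_j/j!$ are positive and of order $j^a$.

Stirling's series \citep[Section~5.11]{DLMF} gives, as $|x|\to\infty$ with $\Re x\geq0$,
\begin{equation}\label{eq:stirling}
\log H_a(x)=a\Big\{\log x-\frac{a^2-1}{24x^2}\Big\}+O(|x|^{-4}),\qquad
D_a(x)=\frac1x+\frac{a^2-1}{12x^3}+O(|x|^{-5}),
\end{equation}
and $\Phi_0(x)=\log x+O(|x|^{-2})$. The reflection formulas $\Gamma(1/2+y)\Gamma(1/2-y)=\pi/\cos\pi y$ and $\Psi(1/2+y)-\Psi(1/2-y)=\pi\tan\pi y$ give
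\begin{equation}\label{eq:reflect}
H_a(x)=H_a(-x)\frac{\cos\pi(x-a/2)}{\cos\pi(x+a/2)},\qquad
D_a(x)+D_a(-x)=\frac{\lambda_a}{\cos2\pi x+\cos\pi a},
\end{equation}
where $\lambda_a=2\pi\sin(\pi a)/a$ and $\lambda_0=2\pi^2$. Hence, uniformly for $\Im x\geq1$ and $|x|$ large,
\begin{equation}\label{eq:upper}
H_a(x)=x^a\{1+O(|x|^{-2}+e^{-2\pi\Im x})\},\qquad
\Phi_0(x)=\log x+O(|x|^{-2}+e^{-2\pi\Im x}).
\end{equation}
Finally, let $\mathcal D=\{x:\dist(x,(-\infty,0])\geq|x|^{1/2}\}$. If $x\in\mathcal D$ and $\Re x<0$, then $e^{-2\pi|\Im x|}=O(|x|^{-3})$. So \eqref{eq:stirling} and \eqref{eq:reflect} also give
\begin{equation}\label{eq:parabola}
H_a(x)=x^a\{1+O(|x|^{-2})\},\qquad\Phi_a'(x)=x^{a-1}\{1+O(|x|^{-2})\},\qquad x\in\mathcal D,\ |x|\to\infty.
\end{equation}

\subsection{Two lemmas}

\begin{lemma}\label{lem:void}
If two Gibbs-type models satisfy $\P(K_n=0)=\P(\bar K_n=0)$ for all $n\geq1$, then $\Lambda(\phi(s))=\bar\Lambda(\bar\phi(s))$ for all $s>0$.
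\end{lemma}

\begin{proof}
Let $Q=\prod_j(1-q_j)\in[0,1]$. By Proposition~\ref{prop:bat}, $\E(Q^s)=\Lambda(\phi(s))$ for $s>0$, and $\E(Q^n)=\P(K_n=0)$. A law on $[0,1]$ is determined by its integer moments.
\end{proof}

\begin{lemma}\label{lem:zeros}
Let $a<1$ not be a negative integer.
\begin{itemize}
\item[(i)] For all large $k\in\N$, the function $D_a$ has a zero $x_k=-k+i(\log k)/(2\pi)+O(1)$.
\item[(ii)] Let $b<1$ and let $d$ be real. If $D_b(x_k+d)=0$ for infinitely many $k$, then $b=\pm a$ and $d=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $x=-k+i(\log k)/(2\pi)+z$, so that $e^{-2\pi ix}=ke^{-2\pi iz}$. By \eqref{eq:stirling} and \eqref{eq:reflect},
\[
kD_a(x)\longrightarrow-1+2\lambda_ae^{2\pi iz}
\]
locally uniformly in $z$. Since $\lambda_a\neq0$, the limit is non-constant and has a zero. Hurwitz's theorem gives the claim.

(ii) If $b$ were a negative integer, $D_b$ would be a non-zero rational function, with finitely many zeros. Hence $\lambda_b\neq0$. Let $x=x_k\to\infty$ along the given subsequence. By \eqref{eq:reflect}, $\cos2\pi x=-\cos\pi a+\lambda_a/D_a(-x)$, and similarly for $b$ at $x+d$. Then \eqref{eq:stirling} gives
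\begin{align*}
\cos2\pi x&=-\cos\pi a-\lambda_a\Big(x-\frac{a^2-1}{12x}\Big)+O(|x|^{-2}),\\
\cos2\pi(x+d)&=-\cos\pi b-\lambda_b\Big(x+d-\frac{b^2-1}{12x}\Big)+O(|x|^{-2}).
\end{align*}
Divide the second equation by the first. The left side tends to $e^{-2\pi id}$, because $\Im x\to\infty$, and the right side tends to the real number $\lambda_b/\lambda_a$. Their common value $\epsilon$ is therefore $\pm1$, and $\cos2\pi(x+d)=\epsilon\cos2\pi x$ exactly. Subtracting $\epsilon$ times the first equation from the second yields
\[
0=(\epsilon\cos\pi a-\cos\pi b-\lambda_bd)+\lambda_b\frac{b^2-a^2}{12x}+O(|x|^{-2}).
\]
So the constant term vanishes and $b^2=a^2$. It follows that $\lambda_b=\lambda_a$, hence $\epsilon=1$, and the constant term gives $d=0$.
\end{proof}

\section{Proofs of Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Assume that (c) fails. The statement is symmetric in the two models, so we may suppose that $\alpha$ is not a negative integer.

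\medskip\noindent\textbf{Step 1: analytic continuation.}
By \eqref{eq:phi} and \eqref{eq:phineg}, we can write $\Lambda(\phi(s))=A(\Phi_\alpha(s+\tau))$ with $A$ non-constant, analytic and bounded on the following domain. For $\alpha\geq0$ it is the half-plane $\Re u>\Phi_\alpha(\tau)$. For $\alpha<0$ it is the disc $|u|<|\Phi_\alpha(\tau)|$.

If $\Re s>0$, then $|(1-q)^s|<1$, and so $\Phi_\alpha(s+\tau)$ lies in this domain. The same is true if $\Im s>y_0$ with $y_0$ large. Indeed, put $x=s+\tau$ and let $\Im x\to\infty$. By \eqref{eq:upper}, uniformly in $\Re x$, we have $\Phi_\alpha(x)\to0$ if $\alpha<0$, $\Re\Phi_0(x)\to\infty$, and
\[
\Re\Phi_\alpha(x)\geq\alpha^{-1}|x|^\alpha\{\cos\pi\alpha-o(1)\}\to\infty\qquad\text{if }0<\alpha<1/2.
\]
Define $\bar A$ in the same way for the second model. Lemma~\ref{lem:void} and the identity theorem give
\begin{equation}\label{eq:identity}
A(\Phi_\alpha(s+\tau))=\bar A(\Phi_\beta(s+\bar\tau))
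\end{equation}
on the connected open set $\{\Re s>0\}\cup\{\Im s>y_0\}$.

\medskip\noindent\textbf{Step 2: common critical points.}
Let $x_k$ be the zeros of $D_\alpha$ from Lemma~\ref{lem:zeros}, and put $d=\bar\tau-\tau$ and $u_k=\Phi_\beta(x_k+d)$. Since $\Im x_k\to\infty$, we may differentiate \eqref{eq:identity} at $s=x_k-\tau$ for large $k$. As $H_\beta(x_k+d)\neq0$, we get
\[
\bar A'(u_k)\,D_\beta(x_k+d)=0.
\]
We claim that the second factor vanishes for infinitely many $k$. Otherwise $\bar A'(u_k)=0$ for all large $k$.

If $\beta<0$, then $u_k\neq0$ and $u_k\to0$. The zeros of $\bar A'$ accumulate inside its disc, so $\bar A$ is constant, a contradiction.

If $0<\beta<1/2$, then $e^{-2\pi\Im x_k}=O(1/k)$, and \eqref{eq:upper} gives $u_k=\beta^{-1}k^\beta e^{i\pi\beta}+o(1)$. Taking $k=\lfloor(\beta j)^{1/\beta}\rfloor$, we find zeros $z_j=je^{i\pi\beta}+o(1)$ of $\bar A'$. If $\beta=0$, then $u_k=\log k+i\pi+o(1)$, and $k=\lfloor e^j\rfloor$ gives zeros $z_j=j+i\pi+o(1)$. In both cases the $z_j$ are distinct for large $j$. By Cauchy's estimate, $\bar A'$ is bounded on $\Re u>u_*$, where $u_*=\Phi_\beta(\bar\tau)+1$. The zeros of a bounded analytic function on this half-plane, if it is not identically zero, satisfy the Blaschke condition
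\[
\sum_j\frac{\Re z_j-u_*}{1+|z_j-u_*|^2}<\infty
\]
\citep[Chapter~11]{Dur70}. Here the terms are asymptotic to $\cos(\pi\beta)/j$, so the sum diverges. This is again a contradiction, and the claim follows.

\medskip\noindent\textbf{Step 3: conclusion.}
By Lemma~\ref{lem:zeros}(ii), $\beta=\pm\alpha$ and $\bar\tau=\tau$. If $\beta=-\alpha\neq0$, this is (b). If $\beta=\alpha$, then $\eta=\theta$ and $\bar\phi=\phi$. Hence $\Lambda=\bar\Lambda$ on an interval, and the priors coincide. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}

Suppose that every model with parameters $(\beta,\eta)$ has the stated refinement. By \eqref{eq:basic} and Lemma~\ref{lem:void}, $\bar\Lambda\circ\psi=\Lambda$ is completely monotone for every genus-level prior. If $\beta<0$, the choice $\bar N=1$ shows that $1-\psi$ is completely monotone, so $\psi$ is a Bernstein function. If $\beta\geq0$, constant values of $\bar\gamma$ show that $e^{-t\psi}$ is completely monotone for all $t>0$. This is equivalent to $\psi$ being a Bernstein function \citep[Chapter~3]{Sch12}.

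Conversely, assume \eqref{eq:LK}. Let $P_t$ be the law of a Poisson process with intensity $t\rho$, and let $P_*$ be the image of $\rho$ under $q\mapsto\{q\}$. Consider the measure
\[
\mathcal M=\delta P_*+\int_0^\infty P_t\,\pi(\D t)
\]
on configurations of frequencies. In the subordinated taxonomy, the configurations of the genera form a Poisson process with intensity $\bar\gamma\mathcal M$, or are $\bar N$ independent draws from $\mathcal M$. Given the configurations, a genus with species frequencies $(q_j)$ is present in each plot with probability $\bar q=1-\prod_j(1-q_j)$, independently across plots and genera.

Let $\rho^*$ be the image of $\mathcal M$ under this map. Since $\rho$ is infinite, almost every configuration is non-empty, and so $\rho^*(\{0\})=0$. Moreover,
\[
\int\{1-(1-\bar q)^n\}\rho^*(\D\bar q)=\delta\phi(n)+\int(1-e^{-t\phi(n)})\pi(\D t)=\bar\phi(n).
\]
Taking differences in $n$, the finite measures $q\rho^*(\D q)$ and $q\bar\rho(\D q)$ give the same integral to $(1-q)^n$ for all $n\geq0$. Hence $\rho^*=\bar\rho$, and the genus level has the required law.

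Given the genus-level mixing variable and the masses, the species frequencies are a superposition of independent Poisson processes, with total intensity $(\delta\bar\gamma+\sum_gt_g)\rho$. The sum is almost surely finite because $\int\min\{t,1\}\pi(\D t)<\infty$. So the species level is of Gibbs type. If $\pi\neq0$, then with positive probability some genus has infinitely many species. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}

We write $\psi'$, after rescaling, as a Laplace transform and prove that its inverse transform is positive. For small and moderate arguments we compare it with an explicit positive series. For large arguments it is dominated by positive residues. Throughout, $p=1/\alpha\in(1,2]$. The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $(\alpha,\beta)$ and may change from line to line.

\medskip\noindent\textbf{Step 1: reduction to $\beta>-1$.}
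If $\beta\leq-1$, choose an integer $l>|\beta|$ and put $\eta_i=\eta+i\beta/l$. By \eqref{eq:phineg},
\[
1-\bar\phi(s)=\prod_{i=0}^{l-1}\frac{(\eta_i+\beta/l)_s}{(\eta_i)_s}.
\]
Each factor corresponds to admissible parameters $(\beta/l,\eta_i)$ with $\beta/l\in(-1,0)$. If the theorem holds for these, then for large $\theta$ the function $1-\psi$ is a product of completely monotone functions. Hence $\psi$ is a bounded, non-zero Bernstein function, which forces $\pi\neq0$. From now on, $-1<\beta\leq\alpha$.

\medskip\noindent\textbf{Step 2: inverting $H_\alpha$ on a half-plane.}
We first note that
\begin{equation}\label{eq:geom}
\dist(y^p,(-\infty,0])\geq(\Re y)^{p/2}|y|^{p/2},\qquad\Re y>0.
\end{equation}
Indeed, let $\zeta=y^{p/2}$. Since $p/2\leq1$ and $\log\cos$ is concave, $\Re\zeta\geq(\Re y)^{p/2}$. For real $t$, both factors in $|\zeta^2+t^2|=|\zeta+it||\zeta-it|$ are at least $\Re\zeta$, and one of them is at least $|\zeta|$. This proves \eqref{eq:geom}, which is where we need $\alpha\geq1/2$.

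Thus $y^p\in\mathcal D$ for $\Re y\geq1$. By \eqref{eq:parabola}, the function $T(y)=H_\alpha(y^p)$ satisfies $T(y)=y\{1+O(|y|^{-2p})\}$ and $T'(y)=1+O(|y|^{-2p})$ there. Choose $b_0\geq1$ such that $|T(y)-y|\leq1$ and $|T'(y)-1|\leq1/2$ for $\Re y\geq b_0$. For $\Re u>b_0+1$, the map $y\mapsto u+y-T(y)$ is a contraction of the half-plane $\Re y\geq b_0$ into itself. Its fixed point $Y(u)$ is analytic in $u$, being the uniform limit of the iterates started at $u$. It satisfies $|Y(u)-u|\leq1$, and it is real if and only if $u$ is real.

Put $X(u)=Y(u)^p$. Then $H_\alpha(X(u))=u$ and
\begin{equation}\label{eq:X}
X(u)=u^p\{1+O(|u|^{-2p})\},\qquad X'(u)=pu^{p-1}\{1+O(|u|^{-2p})\}.
\end{equation}
Since $|p\arg Y(u)|<\pi$, the value $X(u)$ is real only for real $u$. For real $u$ it is the positive solution of $H_\alpha(x)=u$, which is unique by \eqref{eq:series}, and $X'(u)>0$.

\medskip\noindent\textbf{Step 3: rescaling.}
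Let $R=\tau-\bar\tau$, which tends to infinity with $\theta$. All statements below are for large $R$. On $\Re v>1/4$ define
\[
S(v)=X(R^\alpha v)-R,\qquad f(v)=\frac{\D}{\D v}\big\{R^{-\beta}\Phi_\beta(S(v))\big\}.
\]
Let $x_j=R-(1+\beta)/2-j$ for $j\geq0$. By \eqref{eq:series}, $f$ is meromorphic, with poles where $X(R^\alpha v)=x_j$. By Step~2 these are real. They are among the points $v_j=R^{-\alpha}H_\alpha(x_j)$ with $x_j\geq1$, of which there are at most $R$. The largest is $v_0$, and $v_0\to1$ as $R\to\infty$.

For $s>0$, the number $v=R^{-\alpha}H_\alpha(s+\tau)$ is an increasing affine function of $\phi(s)$, by \eqref{eq:phi}. It satisfies $S(v)=s+\bar\tau$, and $v>v_0$ because $\tau-x_0=\eta+\beta>0$. Hence $\psi'(\phi(s))$ is a positive constant times $f(v)$. It is enough to prove that $f$ is completely monotone and non-constant on $(v_0,\infty)$.

\medskip\noindent\textbf{Step 4: the inverse Laplace transform.}
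Fix $\varepsilon=1/80$ and let $\mathcal W=\{v:\Re v\geq1/3,\ |v|\geq1+\varepsilon\}$. For $v\in\mathcal W$ put $z=R(v^p-1)$. Then $cR|v|^p\leq|z|\leq2R|v|^p$. By \eqref{eq:geom} and the bound $\dist(v^p,[0,1])\geq|v|^p-1$, we have $\dist(z,(-\infty,0])\geq cR|v|^{p/2}$. By \eqref{eq:X}, $S(v)=z+O(R^{-1}|v|^{-p})$. Therefore $S(v)\in\mathcal D$, and the segment from $z$ to $S(v)$ avoids $(-\infty,0]$. Now \eqref{eq:parabola} and \eqref{eq:X} give, uniformly on $\mathcal W$,
\[
f(v)=f_\infty(v)\{1+O(R^{-2}|v|^{-2p})\},\qquad
f_\infty(v)=pv^{p-1}(v^p-1)^{\beta-1}=p\sum_{k\geq0}\frac{(1-\beta)_k}{k!}v^{-1-p(k-\beta)}.
\]
The term $k=0$ is $pv^{p\beta-1}$, which is completely monotone because $\beta\leq\alpha$. Let $G$ and $G_\infty$ be $f$ and $f_\infty$ minus this term. On $\mathcal W$,
\begin{equation}\label{eq:G}
|G(v)|\leq C|v|^{-1-p(1-\beta)},\qquad|G(v)-G_\infty(v)|\leq CR^{-2}|v|^{-1-p(2-\beta)}.
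\end{equation}
The function $G$ is analytic on $\Re v>v_0$. By the first bound and Cauchy's theorem, it is there the Laplace transform of
\[
h(t)=\frac1{2\pi i}\int_{\Re v=\sigma}e^{tv}G(v)\D v,\qquad t>0,
\]
where $\sigma>v_0$ is arbitrary. In the same way $G_\infty$ is, for $\Re v>1$, the Laplace transform of
\[
h_\infty(t)=p\sum_{k\geq1}\frac{(1-\beta)_k}{k!}\,\frac{t^{p(k-\beta)}}{\Gamma\{1+p(k-\beta)\}}.
\]
It remains to show that $h(t)>0$ for all $t>0$.

\medskip\noindent\textbf{Step 5: the range $t\leq40\log R$.}
For all $t>0$,
\[
h_\infty(t)\geq c\,t^{p(2-\beta)}e^{(1-\varepsilon)t}.
\]
For bounded $t$ this follows from the term $k=2$. For large $t$, take a term with $|p(k-\beta)-t|\leq p$, which is at least $c\,t^{-\beta-1/2}e^t$ by Stirling's formula. On the other hand, integrating the second bound in \eqref{eq:G} along $\Re v=1+\varepsilon+1/t$ gives
\[
|h(t)-h_\infty(t)|\leq CR^{-2}t^{p(2-\beta)}e^{(1+\varepsilon)t}.
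\]
For $t\leq40\log R$ we obtain $|h(t)/h_\infty(t)-1|\leq CR^{-2}e^{2\varepsilon t}\leq C/R$, and so $h(t)>0$.

\medskip\noindent\textbf{Step 6: the range $t>40\log R$.}
There are at most $R$ points $v_j$, so we can choose $b\in[1/3,1/2]$ with $|b-v_j|\geq1/(13R)$ for all of them. Let $\Re v=b$ and $|v|\leq2$, and write $X=X(R^\alpha v)$. We claim that
\begin{equation}\label{eq:sep}
|X-x_j|\geq1/(13R),\qquad j\geq0.
\end{equation}
We may assume $|X-x_j|<1$. By \eqref{eq:geom} applied to $Y(R^\alpha v)$, we have $\dist(X,(-\infty,0])\geq cR$, and hence $x_j\geq cR/2$. By \eqref{eq:parabola}, $|H_\alpha'|\leq1$ on the segment from $X$ to $x_j$. Thus $|X-x_j|\geq R^\alpha|v-v_j|$, which proves \eqref{eq:sep}.

We have $|S(v)|\leq6R$. In the series \eqref{eq:series} for $\Phi_\beta'(S(v))$, each term with $j\leq14R$ is $O(R^3)$ by \eqref{eq:sep}, and the remaining terms sum to $O(1)$. Since $S'(v)=O(R)$ and $R^{-\beta}\leq R$, it follows that $G(v)=O(R^6)$. Using \eqref{eq:G} for $|v|\geq2$, the integral of $|G|$ along the whole line $\Re v=b$ is $O(R^6)$.

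We now move the contour that defines $h$ to this line, which \eqref{eq:G} allows. At each $v_j>b$, the function $R^{-\beta}\Phi_\beta(S(v))$ has a simple pole with principal part $-a_j/(v-v_j)$, where
\[
a_j=\frac{R^{-\beta}(1+\beta)_j}{\Gamma(1-\beta)\,j!\,S'(v_j)}>0.
\]
So $G$ has principal part $a_j/(v-v_j)^2$, and the residue of $e^{tv}G(v)$ is $a_jte^{tv_j}$. Since $a_0\geq cR^{-2}$ and $v_0\geq3/4$,
\[
h(t)\geq\sum_{j:\,v_j>b}a_jte^{tv_j}-CR^6e^{t/2}\geq e^{t/2}\big(cR^{-2}te^{t/4}-CR^6\big).
\]
For $t>40\log R$ we have $e^{t/4}>R^{10}$, and the right side is positive. \qed

\subsection{Proof of Theorem~\ref{thm:joint}}

We use the measures $P_t$ and $\mathcal M$ from the proof of Proposition~\ref{prop:sub}. Under $P_t$, the numbers of species whose trace on $[n]$ is a given non-empty set $B$ are independent Poisson variables with means $t\mu_{n,|B|}$. These means add up to $tu$. The randomly ordered list of traces therefore equals $(B_1,\ldots,B_j)$ with probability $e^{-tu}t^j\prod_\ell\mu_{n,|B_\ell|}/j!$. Since
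\[
\kappa_j(u)=\delta\,\mathbf 1_{\{j=1\}}+\int t^je^{-tu}\pi(\D t),
\]
the mass of this list under $\mathcal M$ is
\begin{equation}\label{eq:list}
\frac{\kappa_j(u)}{j!}\prod_{\ell=1}^j\mu_{n,|B_\ell|},\qquad j\geq1.
\end{equation}
The total mass of the non-empty lists is $\psi(u)$. Note also that $\Omega_r(u)$ equals $\E\{\bar\gamma^re^{-\bar\gamma\psi(u)}\}$ if $\beta\geq0$, and $\E[\bar N(\bar N-1)\cdots(\bar N-r+1)\{1-\psi(u)\}^{\bar N-r}]$ if $\beta<0$. Hence the observed genera, in random order, display $r$ prescribed lists with probability $\Omega_r(u)/r!$ times the product of the masses \eqref{eq:list}.

The lists with union $\bar B$ have total mass $\bar\mu_{n,|\bar B|}$, because $\rho^*=\bar\rho$. This gives (ii). Next, concatenate the lists and shuffle the $k$ species. A given value of $(F_n,\Pi_n)$ arises from $r!\prod_gk_g!$ orderings of the genera and of the species within them, each with one shuffle, of probability $1/k!$. This gives \eqref{eq:joint} and (i).

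For (iii), weight each genus by $z$ raised to its number of new species, allowing a different $z$ for each observed genus. Under $P_t$ that number is Poisson with mean $t\{\phi(n+m)-\phi(n)\}$ and is independent of the observed list. The weight therefore replaces $e^{-tu}$ by $e^{-tu_z}$. An observed genus drawn from $P_*$ has no new species, so $\kappa_j(u)$ becomes $\kappa_j(u_z)$ in \eqref{eq:list}. For the unobserved genera, the integral of $1-\mathbf 1_{\{\text{unobserved}\}}z^{\#\text{new species}}$ under $\mathcal M$ is $\delta u_z+\int(1-e^{-tu_z})\pi(\D t)=\psi(u_z)$. So $\Omega_r(u)$ becomes $\Omega_r(u_z)$. Dividing by the unweighted probability gives the product of the stated generating functions. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Sufficiency follows from Proposition~\ref{prop:sub} and Theorem~\ref{thm:exist} in case (i), from Propositions~\ref{prop:sub} and~\ref{prop:reflect} with $\theta=\eta+\beta>0$ in case (ii), and from Proposition~\ref{prop:finite} in cases (iii) and (iv).

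For necessity, consider a proper taxonomy with Gibbs-type margins. The two margins cannot have the same law, since then $\bar K_n\leq K_n$ would force $\bar K_n=K_n$ almost surely for all $n$. Also $\beta\leq\max\{\alpha,0\}$. Otherwise $K_n/n^\beta\to0$ in probability, while the limit in distribution of $\bar K_n/n^\beta$ is not almost surely zero, contradicting \eqref{eq:basic}.

If $\alpha\geq1/2$, this is case (i). If $\alpha<1/2$, then also $\beta<1/2$, and Theorem~\ref{thm:rigid} applies. Its alternative (a) has been excluded. In alternative (b), the inequality $\beta\leq\max\{\alpha,0\}$ forces $\alpha>0$, which is case (ii), and $2\theta+\alpha=2\eta+\beta$.

It remains to treat $\alpha=-a$ and $\beta=-b$ with $a,b\in\N$. Let $m$ and $\bar m$ be the smallest positive integers charged by the laws of $N$ and $\bar N$. These are the laws of the total numbers of species and of genera. When there are $m$ species, there are between $1$ and $m$ genera, and so $\bar m\leq m$. Put $x=s+\tau$ and $d=\bar\tau-\tau$. By Lemma~\ref{lem:void} and \eqref{eq:phineg}, after removing the common limit as $s\to\infty$,
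\begin{equation}\label{eq:integer}
\sum_{j\geq m}\P(N=j)\Big\{\frac{H_{-a}(x)}{H_{-a}(\tau)}\Big\}^j
=\sum_{j\geq\bar m}\P(\bar N=j)\Big\{\frac{H_{-b}(x+d)}{H_{-b}(\bar\tau)}\Big\}^j.
\end{equation}
Take logarithms and use \eqref{eq:stirling}. As $x\to+\infty$,
\[
am\Big\{\log x-\frac{a^2-1}{24x^2}\Big\}
=\mathrm{const}+b\bar m\Big\{\log(x+d)-\frac{b^2-1}{24(x+d)^2}\Big\}+O(x^{-\min\{a,b,4\}}).
\]
The logarithmic terms give $am=b\bar m$, and hence $b\geq a$. If $a=1$, we are in case (iii). If $a\geq2$, the terms in $1/x$ give $d=0$, that is, $2\theta+\alpha=2\eta+\beta$. Then $b\neq a$, since otherwise \eqref{eq:integer} would make the two models equal. If $a\geq3$, the terms in $1/x^2$ give $b=a$, which is impossible.

Thus $a=2$ and $b\geq3$. Both sides of \eqref{eq:integer} are analytic near $x=\infty$, and the left side is even because $H_{-2}(x)=1/(x^2-1/4)$. If $b$ is odd, then $H_{-b}$ is an odd function. The terms with odd $j$ on the right must then sum to zero, so $\bar N$ is almost surely even. This is case (iv). \qed

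\subsection{Proof of Corollary~\ref{cor:ranks}}

If $\alpha\geq1/2$ or $\alpha=-1$, Theorem~\ref{thm:main} shows that every model with index $\alpha$ has a proper refinement with the same index. Iterate this, drawing each new rank from its conditional law given the previous one. If $0<\alpha<1/2$ or $\alpha=-2$, a second rank is possible, and its index lies in $(-1/2,0)$ or in $\{-3,-4,\ldots\}$. No such index occurs as $\alpha$ in cases (i)--(iv), so there is no third rank. The remaining values of $\alpha$ do not occur in (i)--(iv) either. \qed

\section{Proofs of Section~\ref{sec:dual}}\label{app:dual}

\subsection{Proof of Proposition~\ref{prop:reflect}}

Let $c=\theta/\alpha$ and $y_s=(\theta)_s/(\theta+\alpha)_s$. By \eqref{eq:phi} and \eqref{eq:phineg}, $\phi(s)=c(1/y_s-1)$ and $\bar\phi(s)=1-y_s$. Therefore
\[
\psi(u)=\frac u{c+u}=\int_0^\infty(1-e^{-ut})\,ce^{-ct}\D t,\qquad\kappa_j(u)=\frac{c\,j!}{(c+u)^{j+1}}.
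\]
At $u=\phi(n)$ we have $1-\psi(u)=y_n$ and $\kappa_j(u)=j!\,y_n(y_n/c)^j$, where $y_n/c=\alpha(\theta+1)_{n-1}/(\theta+\alpha)_n$. Substitution in \eqref{eq:joint} gives the joint law. By Theorem~\ref{thm:joint}(iii), the generating function of $Y_g$ is $\{1+(1-z)(y_n/y_{n+m}-1)\}^{-k_g-1}$, which is that of the stated negative binomial law. \qed

\subsection{Proof of Corollary~\ref{cor:priors}}

By Theorem~\ref{thm:main}, a proper Gibbs-type coarsening has parameters $(-\alpha,\theta+\alpha)$, and these are admissible only if $\theta>0$. With $c=\theta/\alpha$, Lemma~\ref{lem:void} gives
\[
\Lambda(u)=\E\big[\{c/(c+u)\}^{\bar N}\big],\qquad u>0.
\]
This is the stated representation of $\gamma$, and it determines the law of $\bar N$. The converse follows from Propositions~\ref{prop:sub} and~\ref{prop:reflect}. Such a $\gamma$ has no positive atom, which excludes the \textsc{ibp} with fixed mass.

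For the gamma prior, $\Lambda(u)=(1+u/b)^{-a}$. With $p=b/c$, the condition reads
\[
\E(y^{\bar N})=\Big\{\frac{py}{1-(1-p)y}\Big\}^a,\qquad0<y<1.
\]
The behaviour as $y\to0$ forces $a\in\N$. The coefficient of $y^{a+1}$ is then $ap^a(1-p)$, which forces $p\leq1$. Conversely, under these conditions the right side is the generating function of a sum of $a$ independent geometric variables. \qed

\section{Proofs of Section~\ref{sec:finite}}\label{app:finite}

\subsection{Proof of Proposition~\ref{prop:finite}}

Call $w=-\log(1-q)$ the \emph{weight} of a feature with frequency $q$. When species occur independently given their frequencies, the weight of a genus is the sum of the weights of its species. Let $\sigma$ and $\nu$ be the laws of the weight under $\rho$ and $\bar\rho$. Their Laplace transforms are $y=1-\phi(s)$ and $1-\bar\phi(s)$. Suppose that
\begin{equation}\label{eq:geo}
1-\bar\phi(s)=\prod_i\frac{p_iy}{1-(1-p_i)y}
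\end{equation}
for finitely many $p_i\in(0,1]$. Give each genus, independently, a number of species distributed as a sum of independent geometric variables with success probabilities $p_i$. Give the species independent weights with law $\sigma$. By \eqref{eq:geo} the genus weights are independent with law $\nu$, so both ranks have the required laws.

\medskip\noindent\textbf{Case (i).}
Here $y=(\theta-1)/(s+\theta-1)$ and $1-\bar\phi(s)=\prod_{i=1}^b(\eta-i)/(s+\eta-i)$. So \eqref{eq:geo} holds with $p_i=(\eta-i)/(\theta-1)\in(0,1)$. The taxonomy is proper because $p_1<1$.

\medskip\noindent\textbf{Case (ii).}
Let $b=2l$ and $x=s+\tau$. We have $\tau=\bar\tau>l-1/2$, and \eqref{eq:phineg} gives
\[
y=\frac{\tau^2-1/4}{x^2-1/4},\qquad1-\bar\phi(s)=\prod_{i=1}^l\frac{\tau^2-(i-1/2)^2}{x^2-(i-1/2)^2}.
\]
So \eqref{eq:geo} holds with $p_i=\{\tau^2-(i-1/2)^2\}/(\tau^2-1/4)$. Every genus has at least $l\geq2$ species.

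\medskip\noindent\textbf{Case (iii).}
Let $b=2l+1$ and $x=s+\tau$, where now $\tau=\bar\tau>l\geq1$. The Laplace transforms of $\sigma$ and $\nu$ are positive multiples of
\[
z=\frac1{x^2-1/4}\qquad\text{and}\qquad H(x)=\frac1{x\prod_{i=1}^l(x^2-i^2)}.
\]
For $x\geq\tau$ and $1\leq i\leq l$, the functions
\[
\frac1{x^2-i^2}=\frac z{1-(i^2-1/4)z},\qquad\frac1{x^2(x^2-1)}=\frac{z^2}{1-z/2-3z^2/16}
\]
are convergent power series in $z$ with non-negative coefficients. Hence so are
\[
\frac{H(x)}x\qquad\text{and}\qquad-H'(x)=\frac{H(x)}x+2xH(x)\sum_{i=1}^l\frac1{x^2-i^2},
\]
and both series start at $z^{l+1}$. Since $xz^{i+1}=-(2i)^{-1}\D z^i/\D x$, inverting the Laplace transforms gives constants $a_i,b_j\geq0$ such that
\begin{equation}\label{eq:pair}
\nu(\D w)=\sum_{i\geq1}a_i\,w\,\sigma^{*i}(\D w),\qquad w\,\nu(\D w)=\sum_{j\geq2}b_j\,\sigma^{*j}(\D w).
\end{equation}
We generate two genera together. On pairs of lists of species weights, with lengths $i$ and $j$ and sums $W_1$ and $W_2$, take the measure
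\[
2a_ib_j\,\frac{W_1}{W_1+W_2}\,\sigma^{\otimes(i+j)}.
\]
By \eqref{eq:pair}, after summing over $i$ and $j$, the image measure of $(W_1,W_2)$ has density $2W_2/(W_1+W_2)$ with respect to $\nu\otimes\nu$. The symmetrization of this density is $1$. So we have defined a probability measure, and the unordered pair of genus weights is distributed as two independent draws from $\nu$.

Against a symmetric function of all $i+j$ species weights, the factor $W_1/(W_1+W_2)$ can be replaced by the constant $i/(i+j)$. So, given their number, the pooled species weights in random order are independent with law $\sigma$. Taking $\bar N/2$ independent pairs gives the required taxonomy. It is proper because $j\geq2$. \qed

\end{document}
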